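# Searching for Arms in a Market of Unknown Quality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker experiments with alternatives that are either good or bad, and spends time searching for new ones. All alternatives, including those not yet found, depend on an unknown market quality. Experimentation therefore informs search, and the index theorem does not apply. We solve the problem exactly for Brownian and good-news Poisson signals and for history-dependent search technologies that are independent of market quality. We assume that alternatives share payoff and signal distributions given their quality, that time is the only cost of search, and that in no market is an untried alternative more likely to be good than bad. The prior over markets is otherwise arbitrary. The optimal policy uses the most promising alternative and searches when the evidence in its favor falls to a cutoff. The cutoff solves a recursive equation that corrects the search index for correlation, and it rises with pessimism about the market. With a stationary technology, rejected alternatives are never revisited and, if market quality is uncertain, standards tighten after each failed spell of experimentation.

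**Keywords:** Search, experimentation, endogenous consideration sets, correlated bandits, learning about the market, procurement.

## 1 Introduction

Models of experimentation with an endogenous consideration set (CS) usually keep two kinds of learning apart. Using an alternative reveals how good that alternative is. Searching reveals how many others exist and what they look like on arrival. Fershtman and Pavan (2025), henceforth FP, show that this separation yields an index solution. For experience goods, however, it is a strong assumption. A municipality let down by three contractors has learned something about a fourth that it has yet to find.

In this paper, we let experience inform search. Each alternative is good or bad, with odds that depend on its observed category and on an unknown market quality. Every signal then changes the prospects of every other alternative, inside or outside the CS. The decision-maker (DM) may have reason to return to a rejected alternative only to learn about the market, or to launch a search because news was good.

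We show that she needs to do neither, and we characterize an optimal policy. Give each alternative a *score*, equal to its category plus the log-likelihood ratio of its own signals. The DM uses the alternative with the highest score and searches when that score falls to a cutoff. The cutoff depends only on the history of search outcomes and on her belief about the market. It solves a recursive equation that reduces to FP's comparison of indexes when the market is known.

The result allows any mixture of Brownian signals and good-news Poisson signals, conclusive or not. Searches may return random batches from countably many categories, with arbitrary dependence on past search outcomes but none on market quality. There are three further restrictions. Alternatives share payoff and signal distributions given their quality. Search costs time but no money. And in every market, an untried alternative is good with probability at most one half.

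The solution has three main implications.

First, the problem reduces to a deterministic one, apart from the randomness of search outcomes. The DM can announce in advance, for each search history, how much unfavorable evidence she will tolerate. The signal process matters only through one number.

Second, the comparison of indexes is biased. When market quality is uncertain and search may lead to a new trial, the DM searches while the incumbent's Gittins index still exceeds the rate of return on her search.

Third, pessimism about the quality of the market makes her more demanding. With a stationary technology she never returns to an alternative, and each failed spell tightens the standard for the next. In FP's procurement model, by contrast, a buyer who grows pessimistic about the *number* of remaining firms becomes more lenient.

**Outline.** Section 2 sets up the model. Section 3 gives the optimal policy and its implications. Section 4 examines the assumptions, and shows that the result fails if search costs money. Section 5 applies it to procurement, and Section 6 concludes. The proofs are in the Appendix.

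### 1.1 Related literature

FP build on the index theorem of Gittins and Jones (1974) and its extension to branching bandits (Weiss, 1988; Keller and Oldale, 2003). Their alternatives are far more general than ours, but they are independent given categories, and their signals say nothing about future searches. Sadler (2021) also studies independent approaches that take time to find.

The closest work on dependence is Wu (2026). His agent pays to generate approaches one at a time, the first success ends the problem, and the success rate of all valid approaches takes one of two unknown values. He also discusses correlation in validity. His thresholds solve an interchange condition averaged over the unknown state, an idea that reappears in our equation (3). With conclusive success there is only one unsuccessful signal history to plan for. Our main difficulty is that inconclusive signals let the DM condition her search on good news as well. The dynamics also differ: his agent becomes more patient and revisits old approaches.

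For a fixed set of two-type arms, Feldman (1962), Rodman (1978), and Banks and Sundaram (1992) give conditions under which it is optimal to follow the leader. That rule can fail in related problems (Ernst, Rogers, and Zhou, 2020). Search from an unknown distribution is studied by Rothschild (1974), Rosenfield and Shapiro (1981), Bikhchandani and Sharma (1996), and Lehrer and Li (2026). In those papers each alternative is inspected once.

Our signals include those of Bolton and Harris (1999), Keller, Rady, and Cripps (2005), and Keller and Rady (2010); see also Cohen and Solan (2013). The use of a Wiener–Hopf factorization in bandit problems is due to Kaspi and Mandelbaum (1995). Our Lemma 3 is in the spirit of the LeChatelier principle of Milgrom and Roberts (1996).

## 2 Model

Time is continuous and the discount rate is $r>0$. At each instant, the DM either divides her time among the alternatives in a finite CS and an outside option, or launches a search.

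**Alternatives, categories, and market quality.** Alternative $i$ has an observed category $\xi_i\le0$ and an unobserved quality $\theta_i\in\{0,1\}$. Market quality $\eta$ is unobserved and is drawn from an arbitrary distribution $\nu$ on $(-\infty,0]$. Given $\eta$, qualities are independent, with

$$\Pr(\theta_i=1\mid\eta)=\pi(\eta+\xi_i),\qquad \pi(v)\equiv\frac{e^v}{1+e^v}.$$

The sign restrictions say that this probability never exceeds $1/2$. With a single category, the model says that an unknown share of the alternatives, at most one half, is good.

**Learning and payoffs.** Using $i$ yields expected flow payoff $\theta_i$. The outside option yields $s\in(0,1)$. All information about $i$, including any contained in payoffs, comes from a signal process that runs while $i$ is used. Given qualities, signals are independent across alternatives and have two independent components:

- a Brownian motion with unit variance and drift $\sigma\theta_i$, where $\sigma\ge0$;
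- a marked Poisson process with finite intensity measure $\Lambda_{\theta_i}$, where $\Lambda_1\ge\Lambda_0$.

Every Poisson event is thus weakly good news. Let $\lambda$ be the total mass of $\Lambda_1-\Lambda_0$, and assume $\sigma+\lambda>0$.

**The search technology.** A search lasts $\Delta>0$, during which the DM receives $s$. Let $\delta\equiv e^{-r\Delta}$. The search ends by adding a finite, possibly empty, batch of alternatives to the CS, with categories in a countable set. The distribution of the batch depends arbitrarily on the history $\omega$ of past search outcomes, but not on $\eta$, qualities, or signals. The technology is *stationary* if this distribution does not depend on $\omega$.

**Objective.** A policy is a nonanticipating allocation of time, in the sense of Mandelbaum (1987), together with stopping times at which searches are launched. The DM maximizes $\mathbb E\int_0^\infty re^{-rt}u_t\,dt$, where $u_t$ is her flow payoff.

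## 3 Optimal policy and key implications

The *score* $x_i$ is $\xi_i$ plus the log-likelihood ratio of $i$'s signals. It has no downward jumps. After conclusive good news it is infinite, and using $i$ forever is then optimal. We focus on finite scores.

Let $m(d\eta)\equiv\nu(d\eta)/\prod_i(1+e^{\eta+\xi_i})$, where products run over the CS. Define

$$M(d\eta)\equiv\prod_i(1+e^{\eta+x_i})\,m(d\eta),\qquad Z(x)\equiv\int M(d\eta).$$

The posterior over $\eta$ is $M/Z$. Given $\eta$, alternative $i$ is good with probability $\pi(\eta+x_i)$. Its unconditional probability of being good is $Z_i/Z$, where $Z_i\equiv\partial Z/\partial x_i$. A search changes $m$ but leaves $M$ unchanged.

A *leader* $L$ is an alternative with the highest score. Let $\mu$ be the belief about $\eta$ conditional on the leader being bad. It is proportional to $M(d\eta)/(1+e^{\eta+x_L})$, so it reflects the records of the other alternatives only. A belief $\mu'$ is *more pessimistic* than $\mu$ if $d\mu'/d\mu=e^{-f}$ with $f$ bounded and nondecreasing. It is *strictly* so if $f$ is strictly increasing and $\mu$ is nondegenerate.

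### 3.1 Optimal policy

Let $\Pi$ be the jump measure of a bad alternative's score, and let $\beta$ be the unique positive solution of

$$\tfrac12\sigma^2\beta(\beta+1)+\lambda\beta-\int(1-e^{-\beta z})\,\Pi(dz)=r. \tag{1}$$

Taken in isolation, an alternative that is good with probability $p$ has Gittins index $(\beta+1)p/(\beta+p)$; see Cohen and Solan (2013). This equals $s$ at $p=\pi^*\equiv\beta s/(\beta+1-s)$.

Following the leader means lowering the top scores together. For $t\ge0$, let $F_tx$ be the vector obtained by capping all scores at the level $y$ that solves $\sum_i(x_i-y)^+=t$. We call $t$ the *depth*. At depth $t$, each $i$ has been used until its score first reached $(F_tx)_i$. An alternative whose score rises is the sole leader, and it is used until its score comes back, if it ever does.

A *plan* $T=(T_\omega)$ gives, for each search history $\omega$, the total depth at which the next search is launched. It is nondecreasing along histories, and adds no depth while the CS is empty. Between searches, the DM follows the leader.

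Given the search outcomes, a plan determines the scores $X(t)$ at each depth and the number $N(t)$ of searches launched by then. Let $D(t)\equiv e^{-\beta t}\delta^{N(t)}$, with $D(0-)=1$. Let $\Gamma$ be the measure $-dD$ with its atoms multiplied by $\gamma\equiv1-s/(\beta+1)$. The *cost* of the plan is

$$c(T,x)\equiv\mathbb E\int_{[0,\infty)}Z(X(t))\,\Gamma(dt). \tag{2}$$

The expectation is over search outcomes only.

**Definition 1 (Cutoff policy).** *Given a function $y(\omega,\mu)$, the cutoff policy searches if the CS is empty or $x_L\le y(\omega,\mu)$, and follows the leader otherwise.*

**Theorem 1 (Optimal policy).** *In the model of Section 2:*

1. *A cutoff policy is optimal from every state. Its cutoff satisfies $\pi(y(\omega,\mu))\ge\pi^*$. The cutoff is weakly higher under a more pessimistic $\mu$, and strictly higher under a strictly more pessimistic one.*

2. *The cutoff satisfies the following recursion. Suppose the DM searches now and follows the cutoff policy thereafter. Let $\tau\le\infty$ be the time at which she resumes using an alternative now in the CS, and let $P\equiv\int_0^\tau re^{-rt}u_t\,dt$. Then $x_L\le y(\omega,\mu)$ if and only if*

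$$\mathbb E\big[(\beta+\theta_L)P\big]\ \ge\ (\beta+1)\,\mathbb E\big[\theta_L(1-e^{-r\tau})\big], \tag{3}$$

*with equality exactly at the cutoff.*

3. *The DM's value is $(\beta+1)\big(1-\min_Tc(T,x)/Z(x)\big)$. The minimizing plan is unique and is the one induced by the cutoff policy.*

Part (2) is the counterpart of FP's recursive search index. If $\eta$ is known, $\theta_L$ is independent of $(P,\tau)$. Condition (3) then says that the rate of return $\mathbb EP/\mathbb E(1-e^{-r\tau})$ is at least the leader's Gittins index. If $\eta$ is unknown, the two cannot be computed separately. With finitely many search histories, the cutoffs follow by backward induction, solving one scalar equation for each history and belief. The general cutoffs are limits of these.

The difficulty in Part (1) is that the value of a rejected alternative as an informant depends on how all later cutoffs respond to news about it. The proof bounds this response. Lowering one score by $h$ brings each later search forward by a depth between $0$ and $h$. This bound implies that re-optimizing the plan never erases the loss from using a trailing alternative, however its signals turn out.

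### 3.2 Implications for dynamics of exploration and CS expansion

A *spell* is a maximal stretch of experimentation that no search interrupts.

**Proposition 1 (Dynamics of exploration and CS expansion).** *Under the policy of Theorem 1, starting from an empty CS:*

1. ***Independence of irrelevant alternatives:*** *The choice between two alternatives depends on neither the search technology nor $\nu$.*

2. ***Standards set in advance:*** *The scores at which a search is launched are a function of the search history alone. Holding $r$, $\Delta$, and $s$ fixed, these scores and the DM's value depend on the signal process only through $\beta$.*

3. ***Pessimism advances every search:*** *Under a more pessimistic prior, $T_\omega$ is weakly smaller for every $\omega$.*

4. ***Early search:*** *Suppose that $\nu$ is nondegenerate, that $x_L=y(\omega,\mu)$, and that a new alternative is used before $\tau$ with positive probability. With $p\equiv\mathbb E\theta_L$,*
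$$\frac{\mathbb EP}{\mathbb E(1-e^{-r\tau})}<\frac{(\beta+1)p}{\beta+p}.$$

5. ***Stationary replacement with rising standards:*** *If the technology is stationary, no alternative present when a search is launched is used again. If, in addition, $\nu$ is nondegenerate, each spell that ends does so at a strictly higher score than the one before.*

Part (4) reflects a selection effect. The incumbent is worth keeping when it is good, but then the market is likely to be good too, and search is likely to replace it soon.

Part (5) may be surprising, because each failure makes search less valuable. But failures also lower the DM's opinion of the incumbent at any given score. Theorem 1 shows that this second effect always dominates.

## 4 Discussion

**Direct search costs.** The assumption that search costs only time cannot be dropped.

**Example.** Signals are Brownian, and $\eta$ takes two values, both with $\pi(\eta)>\pi^*$. The CS holds one alternative, whose score satisfies $\pi(x)<\pi^*$. Its Gittins index is below $s$ in both markets. One search is available. It brings one alternative of category $0$ and has a monetary cost $k$.

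After the search, Theorem 1 applies and the old alternative is never used. Searching is thus worth $v(x)-k$. The function $v$ is smooth, with $v>s$ and $v'>0$, because a higher $x$ is good news about the new alternative. Set $k=v(x)-s$.

A cutoff policy lowers $x$ by some amount and then searches or takes the outside option. The first phase pays less than $s$ per unit of discounted time, and the second is worth at most $s$. Hence no cutoff policy yields more than $s$.

Now use the old alternative for a short time $h$, and search if and only if its score has risen. This costs $O(h)$ and gains an amount of order $\sqrt h$. The DM profits from consulting an alternative that she would never use in a known market.

**The remaining restrictions.** The bound of one half on prior probabilities is used only through the convexity of $\pi$ on $(-\infty,0]$. We do not know whether it can be removed. The absence of downward jumps ensures that scores reach cutoffs exactly. Common payoffs make the leader the best alternative both now and if it proves good. Our proof covers neither bad-news jumps nor heterogeneous payoffs.

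## 5 Application: Leniency in Procurement

### 5.1 Environment

Consider a continuous-time version of FP's procurement problem, with a known common flow cost $c_0\in(0,\lambda)$. A good firm delivers successes worth $1$ at rate $\lambda$, and a bad firm delivers none. The buyer procures nothing while she solicits. Each solicitation reaches each undiscovered firm with probability $\rho$, and the number of firms has an arbitrary prior.

Unlike in FP, the share of good firms is unknown. It is at most one half and is independent of the number of firms. After rescaling payoffs, this is our model with $\xi_i=0$, $s=c_0/\lambda$, and $\beta=r/\lambda$. A firm tried for time $d$ without success has score $-\lambda d$.

### 5.2 Dynamics of leniency

Let $A\equiv\max\{-y(\omega,\mu),0\}/\lambda$ be the buyer's *tolerance*.

**Proposition 2.** *In this environment:*

1. *It is optimal to buy from a firm that has succeeded, if there is one. Otherwise the buyer uses the firms tried least, and solicits once every firm has been tried for at least $A$.*

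2. *For any prior over the number of firms and any solicitation history, tolerance toward a firm weakly falls as other firms fail for longer.*

3. *Suppose instead that the numbers of firms found by successive solicitations are i.i.d., and that the share of good firms is uncertain. Then each cohort that is tried and dismissed has a strictly shorter trial than the previous one. No dismissed firm is recalled.*

FP's Proposition 2 shows that, when the share of good firms is known and their number is Poisson or ultra log-concave, leniency rises with each solicitation. Part (3) gives the opposite pattern. A buyer who fears that she is running out of firms extends their trials, while one who fears that the firms are poor shortens them.

## 6 Conclusions

We have solved a problem of experimentation with an endogenous CS in which experience informs search. With two qualities, Brownian or good-news signals, good alternatives in the minority, and time as the only search cost, the optimal policy keeps much of the simplicity of an index rule. Scores rank the alternatives, and one recursive equation determines when to search. Correlation changes that equation and can reverse the dynamics of leniency. Privately known, heterogeneous costs are the natural next step, since they would bring learning about the market into the design of procurement mechanisms.

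## References

Banks, J. S. and R. K. Sundaram (1992). "A class of bandit problems yielding myopic optimal strategies." *Journal of Applied Probability*, 29(3), 625–632.

Bikhchandani, S. and S. Sharma (1996). "Optimal search with learning." *Journal of Economic Dynamics and Control*, 20, 333–359.

Bolton, P. and C. Harris (1999). "Strategic experimentation." *Econometrica*, 67(2), 349–374.

Cohen, A. and E. Solan (2013). "Bandit problems with Lévy processes." *Mathematics of Operations Research*, 38(1), 92–107.

Ernst, P. A., L. C. G. Rogers, and Q. Zhou (2020). "When is it best to follow the leader?" *Stochastic Processes and their Applications*, 130(6), 3394–3407.

Ethier, S. N. and T. G. Kurtz (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Feldman, D. (1962). "Contributions to the 'two-armed bandit' problem." *Annals of Mathematical Statistics*, 33(3), 847–856.

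Fershtman, D. and A. Pavan (2025). "Searching for 'arms': Experimentation with endogenous consideration sets." Working paper.

Gittins, J. and D. Jones (1974). "A dynamic allocation index for the sequential design of experiments." In J. Gani (Ed.), *Progress in Statistics*, 241–266. North-Holland.

Kaspi, H. and A. Mandelbaum (1995). "Lévy bandits: Multi-armed bandits driven by Lévy processes." *Annals of Applied Probability*, 5(2), 541–565.

Keller, G. and A. Oldale (2003). "Branching bandits: A sequential search process with correlated pay-offs." *Journal of Economic Theory*, 113(2), 302–315.

Keller, G. and S. Rady (2010). "Strategic experimentation with Poisson bandits." *Theoretical Economics*, 5(2), 275–311.

Keller, G., S. Rady, and M. Cripps (2005). "Strategic experimentation with exponential bandits." *Econometrica*, 73(1), 39–68.

Lehrer, E. and D. Z. Li (2026). "Bayesian sequential search with censored observations." arXiv:2608.14326.

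Mandelbaum, A. (1987). "Continuous multi-armed bandits and multiparameter processes." *Annals of Probability*, 15(4), 1527–1556.

Marshall, A. W., I. Olkin, and B. C. Arnold (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Milgrom, P. and J. Roberts (1996). "The LeChatelier principle." *American Economic Review*, 86(1), 173–179.

Rodman, L. (1978). "On the many-armed bandit problem." *Annals of Probability*, 6(3), 491–498.

Rosenfield, D. B. and R. D. Shapiro (1981). "Optimal adaptive price search." *Journal of Economic Theory*, 25(1), 1–20.

Rothschild, M. (1974). "Searching for the lowest price when the distribution of prices is unknown." *Journal of Political Economy*, 82(4), 689–711.

Sadler, E. (2021). "Dead ends." *Journal of Economic Theory*, 191, 105167.

Weiss, G. (1988). "Branching bandit processes." *Probability in the Engineering and Informational Sciences*, 2(3), 269–278.

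Wu, N. (2026). "Solving problems of unknown difficulty." arXiv:2604.00156.

## A Proofs

**Proof of Theorem 1.** Step 1 computes the payoff of a plan. Steps 2–4 characterize the best plan, and Step 5 shows that no policy does better. Steps 2–5 treat *finite* technologies. These have finitely many histories, and at a terminal history "search" means taking the outside option forever, so that $\delta$ is replaced by $0$. Step 6 passes to the limit, and Step 7 derives the cutoffs.

We denote the current history by $o$ and ignore histories of probability zero. A state is $z=(x,m)$, where $x\in\mathbb R^n$, $n\ge1$, and $m$ is any nonzero finite measure on $(-\infty,0]$. We often suppress $m$. With an empty CS, the DM searches until it is nonempty. Let $e_j$ be the $j$-th unit vector and

$$Q\equiv\pi^*Z-Z_L.$$

Note that $\gamma\pi^*=\beta(1-\gamma)$.

*Step 1: The payoff of a plan.* For a bad alternative, (1) says that $e^{-rt-\beta x(t)}$ is a martingale in the alternative's own time $t$. There are no downward jumps, so the time needed for the score to fall by $d$ has discount factor $e^{-\beta d}$ in expectation. The likelihood ratio at that time is $e^{-d}$. For a good alternative the expected discount factor is therefore $e^{-(\beta+1)d}$.

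Given qualities, the passage times of different alternatives are independent processes with independent increments and no common jumps. Let $d_i(t)$ be the fall in $i$'s score by depth $t$. The expected discount factor at that depth is $D(t)\exp(-\sum_i\theta_id_i(t))$. Discounted time on a bad alternative $i$ accrues at $\beta$ times this factor per unit of $d_i$.

Average over qualities and write $Z(t)=Z(X(t))$. The plan's payoff $V$ satisfies

$$Z(x)(1-V)=\mathbb E\Big[\beta\int D\,\big(Z(t)\,dt+dZ(t)\big)+(1-s)\sum_t Z(t)\big(D(t-)-D(t)\big)\Big].$$

Integrating $\int D\,dZ$ by parts gives

$$Z(x)(1-V)=(\beta+1)\,c(T,x)-\beta Z(x). \tag{A.1}$$

*Step 2: Marginal costs under a fixed plan.* If $\varphi$ is symmetric and $C^1$, then $\varphi(F_tx)$ is symmetric in $x$ and $C^1$ in $(t,x)$, with

$$\partial_j\big[\varphi(F_tx)\big]=(\partial_j\varphi)(F_tx),\qquad \partial_t\big[\varphi(F_tx)\big]=-(\partial_L\varphi)(F_tx). \tag{A.2}$$

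Indeed, capped coordinates have equal partial derivatives, and the right-hand sides are continuous. By induction over histories, $c$ is symmetric in $x$ and $C^1$ in $(T,x)$.

Write $(x',m')\preceq(x,m)$ if three conditions hold:

- $x$ and $x'$ are nonpositive and have the same dimension;
- $\sum_i(x_i'-v)^+\le\sum_i(x_i-v)^+$ for all $v$;
- $dm'/dm=e^{-f}$ with $f$ bounded and nondecreasing.

The second condition is weak majorization. It is equivalent to the ordering of the sums of the $k$ largest coordinates, for every $k$. It is also equivalent to the ordering of $\sum_i\varphi(x_i)$ for every increasing convex $\varphi$ (Marshall, Olkin, and Arnold, 2011).

Since $\sum_i((F_tx)_i-v)^+=(\sum_i(x_i-v)^+-t)^+$, the order is preserved by $F_t$. It is also preserved by adding the same batch to both states. For $x\le0$ we have $F_hx\preceq x-he_j\preceq x$.

If $z'\preceq z$, then $x'_L\le x_L$ and $dM'/dM$ is nonincreasing in $\eta$. For the latter claim, the derivative of $\sum_i\log(1+e^{\eta+x_i})$ in $\eta$ is $\sum_i\pi(\eta+x_i)$, and $\pi$ is increasing and convex on $(-\infty,0]$.

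Define

$$\Phi_j(T,x)\equiv\beta Z(x)-(\beta+\partial_j)c(T,x)-\sum_{\omega:\,T_\omega>0}\frac{\partial c}{\partial T_\omega}.$$

This is the marginal cost of lowering $x_j$ by a small $h$ before doing anything else. Searches planned for depth $0$ move to depth $h$, and all other searches stay at their planned depths.

Let $a\equiv\mathbb E[1-\delta^{N(0)}]$. Let $\ell(t)$ be the lowest value of the leader's score over depths $(0,t]$. Let $\zeta_\eta(t)$ be the density of $M$ at depth $t$ with respect to the initial $M$. It is a product of terms $(1+e^{\eta+v'})/(1+e^{\eta+v})$ with $v'\le v$, so it is nonincreasing in $\eta$.

**Lemma 1.** *$\Phi_j(T,x)=\int H(\eta,x_j)\,M(d\eta)$, where*

$$H(\eta,v)\equiv a\gamma\big(\pi^*-\pi(\eta+v)\big)+\mathbb E\int_{(0,\infty)}\zeta_\eta(t)\big(\pi(\eta+\ell(t))-\pi(\eta+v)\big)^+\,\Gamma(dt). \tag{A.3}$$

**Proof of Lemma 1.** To first order, delaying the searches at depth $0$ changes the cost by $ah[\beta Z-\gamma(\beta Z+Z_j)]=ah\gamma(\pi^*Z-Z_j)$.

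Beyond depth $h$, the measure $\Gamma$ is unchanged. Relative to the original plan, $j$ is lower by $h$, and the alternative that leads after the initial searches is higher by $h$. At depth $t$, their scores under the original plan are $\min\{x_j,\ell(t)\}$ and $\ell(t)$. By (A.2), the first-order change in $Z(X(t))$ is $h$ times the difference of the two partial derivatives of $Z$ at $X(t)$. This gives the second term. □

**Lemma 2.** *Fix a plan $T$.*

*(i) $e^{-x_j}\Phi_j(T,x)$ is nonincreasing in $x_j$.*

*(ii) Suppose $T_o=0$ and $z'\preceq z$. Let $\varrho\equiv\int\pi(\eta+x_L)\,dM'\big/\int\pi(\eta+x_L)\,dM$. Then*

$$\Phi_L(T,z')-\varrho\,\Phi_L(T,z)\ \ge\ (1-\delta)\gamma\,\big[Q(z')-\varrho\,Q(z)\big]\ \ge\ 0.$$

**Proof of Lemma 2.** (i) The integrand in (A.3) vanishes once $\ell(t)\le x_j$, and $j$ is not used before then. We may therefore compute $\ell$ and $\zeta$ with $j$ deleted from the CS, so that they do not depend on $x_j$. (If the CS is then empty, set $\ell=-\infty$.) Now $H(\eta,x_j)/\pi(\eta+x_j)$ is nonincreasing in $x_j$, while $e^{-x_j}\pi(\eta+x_j)M(d\eta)$ does not depend on $x_j$.

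(ii) For the same reason, we may compute $\ell$ and $\zeta$ with all current alternatives deleted. The function $H$ is then the same at $z$ and $z'$. Since $a\ge1-\delta$, it is the sum of $(1-\delta)\gamma(\pi^*-\pi(\eta+v))$ and a remainder of the form (A.3) with a nonnegative coefficient in place of $a$.

Each of these two functions, say $K$, is nonincreasing in $v$. Moreover, $K(\eta,v)/\pi(\eta+v)$ is nonincreasing in $\eta$. This holds because $1/\pi$, $\zeta_\eta$, and $\pi(\eta+\ell)/\pi(\eta+v)$ for $\ell>v$ are all nonincreasing in $\eta$. Therefore

$$\int K(\eta,x'_L)\,dM'\ \ge\ \int K(\eta,x_L)\frac{dM'}{dM}\,dM\ \ge\ \varrho\int K(\eta,x_L)\,dM.$$

The last step holds because two nonincreasing functions have nonnegative covariance, here under the measure $\pi(\eta+x_L)M(d\eta)$. Apply this inequality to each of the two functions. □

*Step 3: Re-optimizing the plan.* A *block* of $T$ is a maximal connected set of histories that share a positive value of $T_\omega$. Let $b$ be the first history of a block $B$, reached after $|b|$ searches. Let $z_b$ be the state at which the search at $b$ is launched, and let $T^b=(T_\omega-T_b)$ be the continuation plan. By the definition of $\Phi$,

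$$\sum_{\omega\in B}\frac{\partial c}{\partial T_\omega}=\Pr(b)\,\delta^{|b|}e^{-\beta T_b}\,\Phi_L(T^b,z_b). \tag{A.4}$$

Let $\mathcal C(z)$ be the minimum of $c$, either over all plans or over plans with $T_o=0$. Suppose it has a continuous minimizer $T(z)$. By the envelope theorem, $\mathcal C$ is $C^1$ in $x$. Each block can be moved in both directions, so (A.4) vanishes at $T(z)$. Hence

$$I_j(z)\equiv\beta Z-(\beta+\partial_j)\mathcal C=\Phi_j(T(z),z). \tag{A.5}$$

The next lemma says that a lower bound on the change in $\Phi_j$ that holds for every fixed plan also holds for $I_j$.

**Lemma 3.** *Suppose that $0\le T_\omega(x)-T_\omega(x-he_j)\le h$ for all $\omega$, $x\le0$, $h\ge0$, and $m$. Let $z^\alpha=(x^\alpha,e^{-\alpha f}m)$, $\alpha\in[0,1]$, with $x^\alpha$ affine in $\alpha$. Let $z^\alpha_h$ be $z^\alpha$ with $x_j$ lowered by $h$. Suppose there are continuous functions $\phi$ and $\kappa$ such that, for $\alpha'>\alpha$ and all small $h$, we have $z_h^{\alpha'}\preceq z_h^\alpha$ and*

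$$\Phi_j(T,z_h^{\alpha'})-\Phi_j(T,z_h^\alpha)\ge(\alpha'-\alpha)\big[\phi(h,\alpha)\Phi_j(T,z_h^\alpha)+\kappa(h,\alpha)\big]-o(\alpha'-\alpha),$$

*uniformly over $h$ and the admissible plans $T$. Then, for $\alpha_1<\alpha_2$,*

$$I_j(z^{\alpha_2})-I_j(z^{\alpha_1})\ge\int_{\alpha_1}^{\alpha_2}\big[\phi(0,\alpha)I_j(z^\alpha)+\kappa(0,\alpha)\big]\,d\alpha.$$

**Proof of Lemma 3.** Let

$$G(h,\alpha)\equiv\int_0^h\beta e^{-\beta u}Z(z_u^\alpha)\,du+e^{-\beta h}\mathcal C(z_h^\alpha),$$

so that $\partial_hG=e^{-\beta h}I_j(z_h^\alpha)$. Fix $\alpha$ and write $T(h)=T(z_h^\alpha)$. Define $\tilde G(h,\alpha')$ like $G(h,\alpha')$, but with $c(T(h),z_h^{\alpha'})$ in place of $\mathcal C(z_h^{\alpha'})$.

The path $T(h)$ is Lipschitz, with $-1\le\dot T_\omega\le0$. For almost every $h$, the derivative $\dot T_\omega$ is constant on each block and is zero where $T_\omega=0$. At such $h$,

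$$e^{\beta h}\partial_h\tilde G(h,\alpha')=\Phi_j(T(h),z_h^{\alpha'})+\sum_B(1+\dot T_B)\sum_{\omega\in B}\frac{\partial c}{\partial T_\omega}(T(h),z_h^{\alpha'}).$$

Each inner sum vanishes at $\alpha'=\alpha$. For $\alpha'>\alpha$, the state at the start of each block is lower in the order $\preceq$. By (A.4) and Lemma 2(ii), each inner sum is then nonnegative. Since $1+\dot T_B\ge0$,

$$\big[\tilde G(h,\alpha')-\tilde G(0,\alpha')\big]-\big[G(h,\alpha)-G(0,\alpha)\big]\ge\int_0^he^{-\beta u}\big[\Phi_j(T(u),z_u^{\alpha'})-\Phi_j(T(u),z_u^\alpha)\big]\,du.$$

By the envelope theorem, $\tilde G$ and $G$ have the same derivative in their second argument at $\alpha$. Divide by $\alpha'-\alpha$, let $\alpha'\downarrow\alpha$, and use (A.5) to obtain

$$\partial_\alpha\big[G(h,\alpha)-G(0,\alpha)\big]\ge\int_0^he^{-\beta u}\big[\phi(u,\alpha)I_j(z_u^\alpha)+\kappa(u,\alpha)\big]\,du.$$

Integrate over $\alpha$, divide by $h$, and let $h\downarrow0$. □

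*Step 4: The optimal plan.* Let $C$ be the minimal cost, and let $C^S$ be the minimal cost when $T_o=0$. Define

$$g\equiv\beta Z-(\beta+\partial_L)C^S.$$

By (A.2), the minimal cost of launching the first search at depth $t$ has derivative $e^{-\beta t}g(F_tx)$.

**Lemma 4.** *For every finite technology:*

*(i) If $z'\preceq z$, there is an $R>0$, independent of the technology, such that*

$$g(z')-Rg(z)\ \ge\ (1-\delta)\gamma\,\big[Q(z')-RQ(z)\big]\ \ge\ 0. \tag{A.6}$$

*The last inequality is strict if $x'_L<x_L$, or if $f$ is strictly increasing and $m$ is nondegenerate.*

*(ii) The function $t\mapsto g(F_tx)$ is continuous and eventually positive. Once it is nonnegative, it is positive at all larger $t$. The optimal plan is unique and continuous in $z$, and $T_o$ is the first $t$ with $g(F_tx)\ge0$.*

*(iii) If $z'\preceq z$, then $T_\omega(z')\le T_\omega(z)$. For $x\le0$, $T_\omega(x)\le h+T_\omega(x-he_j)$.*

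*(iv) $g$ depends on $z$ only through $x_L$ and $M$.*

**Proof of Lemma 4.** We use backward induction. The optimal plan $T^+(z)$ subject to $T_o=0$ consists of the optimal plans at the successors of $o$, if there are any. By the induction hypothesis, it is unique and continuous and has the properties in (iii). Hence (A.5) and Lemma 3 apply to $C^S$.

(i) Sort $x$ and $x'$ in decreasing order, and suppose first that each has a unique leader. Put $x^\alpha=(1-\alpha)x+\alpha x'$ and $j=1$. The sums of the largest coordinates are affine in $\alpha$, so $z_h^{\alpha'}\preceq z_h^\alpha$ for small $h$.

Let $\psi(\eta)$ be the derivative in $\alpha$ of the log-density of $M$. It is bounded and nonincreasing. Let $\mathbb E^1$ and $\mathrm{Cov}^1$ refer to the probability measure $\pi(\eta+x_1)M(d\eta)/Z_1$. Lemma 2(ii) gives the hypothesis of Lemma 3, with $\phi=\mathbb E^1\psi$ and $\kappa=(1-\delta)\gamma(\partial_\alpha Q-\phi Q)$. Direct computation gives

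$$\partial_\alpha Q-\phi Q=\pi^*Z_1\,\mathrm{Cov}^1\!\Big(\psi,\frac1{\pi(\eta+x_1)}\Big)-\frac{dx_1^\alpha}{d\alpha}\int\pi'(\eta+x_1)\,dM\ \ge\ 0.$$

This is strictly positive in the two cases listed in (i).

Let $R(\alpha)\equiv\exp\int_0^\alpha\phi(0,\cdot)$. By Lemma 3, $[g-(1-\delta)\gamma Q]/R$ is nondecreasing along the path. By the last display, so is $Q/R$. This proves (A.6) with $R=R(1)$. If there are ties, lower all coordinates of $x$ and $x'$ but the first by $\varepsilon$, and let $\varepsilon\downarrow0$.

(ii) By (A.5) and Lemma 1, $g\ge a\gamma Q$ for some $a\in[1-\delta,1]$. If $\pi(x_L)<\pi^*$, then $Q>0$ because $\eta\le0$, and so $g>0$. If $x_L\ge0$, no new score exceeds $x_L$, the integral in (A.3) vanishes, and $g=a\gamma Q$.

Along $F_tx$, the ratio $Z_L/Z$ is strictly decreasing, since its derivative is minus the variance of the leaders' average quality. This gives the sign pattern while the leader's score is nonnegative. Once all scores are nonpositive, (i) gives it.

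The optimal $T_o$ is therefore unique and is the stated hitting time. It is at most $\sum_i(x_i-\pi^{-1}(\pi^*))^+$. A unique, locally bounded minimizer of a continuous function is continuous.

(iii) Let $t=T_o(z)$ and $t'=T_o(z')$. Since $F_tz'\preceq F_tz$, part (i) gives $t'\le t$. The properties of $T^+$ then yield

$$T_\omega(z)=t+T^+_\omega(F_tz)\ \ge\ t+T_\omega^+(F_tz')\ \ge\ t'+T^+_\omega(F_{t'}z')=T_\omega(z').$$

Next, $T_\omega(x)\le h+T_\omega(F_hx)$. This is an equality if $h\le t$. If $h>t$, it follows from $T_\omega^+(F_tx)\le h-t+T_\omega^+(F_hx)$. Finally, $F_hx\preceq x-he_j$ gives $T_\omega(F_hx)\le T_\omega(x-he_j)$.

(iv) By Lemma 1, $g$ depends only on $x_L$, on $M$, and on the part of $T^+$ that is carried out before a current alternative is used. During that part, the leader's score and the measure $M$ are determined by their initial values and the new alternatives. By the induction hypothesis and (ii), so are the search decisions. □

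From now on, $I_j\equiv\beta Z-(\beta+\partial_j)C$. By (A.5) and Lemma 1, $I_L=0$ whenever $g\le0$.

**Lemma 5.** *On all of $\mathbb R^n$, $I_j$ is nonnegative and $e^{-x_j}I_j$ is nonincreasing in $x_j$.*

**Proof of Lemma 5.** For $x\le0$, apply Lemma 3 to $C$ along paths that lower $x_j$ at unit speed. Its hypotheses hold with $\phi=-1$ and $\kappa=0$, by Lemmas 2(i) and 4(iii). This gives the monotonicity when $x\le 0$.

For general $x$, fix the other scores and let

$$K(t,x)\equiv\int_0^t\beta e^{-\beta u}(Z_L-Z_j)(F_ux)\,du.$$

As in Lemma 2(i), $e^{-x_j}(Z_L-Z_j)(F_ux)$ is nonincreasing in $x_j$. By (A.5), Lemma 1, and the continuity of $I_j$,

$$I_j(x)=K(t,x)+e^{-\beta t}I_j(F_tx)\qquad\text{for }t\le T_o(x). \tag{A.7}$$

Let $t_0\equiv\sum_ix_i^+$. Let $\mathcal J$ be the set of $x_j$ for which $t_0>0$ and $Q(x\wedge0)>0$. The ratio $Z_L/Z=\mathbb E\,\pi(\eta+x_L)$ is nondecreasing in every score, so $\mathcal J$ is an interval. Since $I_j$ is continuous, we may treat $\mathcal J$ and the intervals outside it separately.

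Outside $\mathcal J$ we have $T_o\ge t_0$, so (A.7) applies with $t=t_0$. For $x_j\le0$, the value of $t_0$ is constant and both terms have the required monotonicity. For $x_j>0$, alternative $j$ leads at $x\wedge0$ and $g(x\wedge0)\le0$. Hence $I_j(x)=K(\infty,x)$, which also has it.

On $\mathcal J$, the first search is launched at the first depth $t$ with $Q(F_tx)\ge0$, and the leader's score is then positive. No search changes the leader or $M$, so the DM searches forever. Using $\gamma=\beta/(\beta+\pi^*)$, we get $I_j=\int_0^\infty\beta e^{-\beta u}H_u\,du$, where

$$H_u=\begin{cases}(Z_L-Z_j)(F_ux),&u\le t,\\ e^{-\pi^*(u-t)}(\pi^*Z-Z_j)(F_tx),&u>t.\end{cases}$$

Let $Y(x)\equiv\min_{d\ge0}e^{\pi^*\sum_id_i}Z(x-d)$. Because $\log Z$ is strictly convex, the first-order conditions show that the minimum is attained only at $x-d=F_tx$. For $u>t$, therefore,

$$e^{-x_j}H_u=e^{-\pi^*u}\cdot e^{-x_j}Y\cdot(\pi^*-\partial_j\log Y).$$

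The function $\log Y$ is convex, as a partial minimum of a convex function, and $0\le\partial_j\log Y\le\pi^*<1$. The last two factors are thus nonnegative and nonincreasing in $x_j$.

For fixed $u>0$, the two expressions for $H_u$ agree when $t=u$, and $t$ is continuous and nondecreasing in $x_j$. Hence $e^{-x_j}H_u$ is nonincreasing in $x_j$, and so is $e^{-x_j}I_j$.

Finally, for large $x_j$, alternative $j$ leads and $g<0$, so $I_j=0$. Monotonicity then gives $I_j\ge0$. □

*Step 5: Verification.* Let $U\equiv(\beta+1)C-\beta Z$. By (A.1), $0\le U\le Z$. Comparing the optimal plan with $T\equiv0$, and with searching at once, gives

$$U\le(1-s)Z,\qquad U\le(1-\delta)(1-s)Z+\delta\,\mathbb E\,U^+. \tag{A.8}$$

Here $U^+$ is $U$ after the search, and the second inequality applies at nonterminal histories.

The score of a bad alternative has generator

$$\mathcal L\varphi=\tfrac12\sigma^2(\varphi''-\varphi')-\lambda\varphi'+\int\big[\varphi(\cdot+z)-\varphi\big]\,\Pi(dz).$$

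Conclusive news about a good alternative arrives at rate $\lambda_\infty\equiv\lambda-\int(e^z-1)\,\Pi(dz)\ge0$. Let $n(u)\equiv\int_{z>u}e^{-\beta(z-u)}\,\Pi(dz)$ and

$$\mathcal A\varphi\equiv\big(\lambda+\tfrac12\sigma^2(1+\beta)\big)\varphi-\tfrac12\sigma^2\varphi'-\int_0^\infty\varphi(\cdot+u)\,n(u)\,du.$$

Use (1) and the identity

$$\varphi(x+z)=e^{-\beta z}\varphi(x)+\int_0^ze^{-\beta(z-u)}(\beta\varphi+\varphi')(x+u)\,du.$$

They give

$$r-\mathcal L=\mathcal A(\beta+\partial),\qquad \mathcal A1=\frac r\beta,\qquad \mathcal Ae^x=\frac{r+\lambda_\infty}{\beta+1}\,e^x.$$

Suppose $\varphi\ge0$ is smooth and $e^{-x}\varphi$ is nonincreasing. Then $\varphi'\le\varphi$ and $\varphi(x+u)\le e^u\varphi(x)$, so $\mathcal A\varphi\ge\varphi\,(r+\lambda_\infty)/(\beta+1)\ge0$.

Now observe that

$$(\beta+\partial_j)U=\beta(Z-Z_j)-(\beta+1)I_j,$$

and that $Z-Z_j$ does not depend on $x_j$. Convolve all these functions of $x$ with a smooth, compactly supported probability density. This preserves the last identity, the first inequality in (A.8), and the properties in Lemma 5. For the smoothed functions, with $\mathcal L_j$ and $\mathcal A_j$ acting on $x_j$,

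$$(r-\mathcal L_j)U=r(Z-Z_j)-(\beta+1)\mathcal A_jI_j\ \le\ r(Z-Z_j). \tag{A.9}$$

Fix any policy, with payoff $V$. Let $w_{j,t}$ be the share of time spent on $j$, and $w_{0,t}$ the share spent on search or the outside option. Let $\mathbb P_0$ be the law under which all alternatives are bad, and now let $X_t$ denote the scores at calendar time $t$. Change measure to $\mathbb P_0$, and discard the nonnegative losses incurred after conclusive news. This gives

$$Z(x)(1-V)\ \ge\ \mathbb E_0\int_0^\infty re^{-rt}\xi^{\mathrm{loss}}_t\,dt,\qquad \xi^{\mathrm{loss}}_t\equiv\sum_jw_{j,t}(Z-Z_j)(X_t)+w_{0,t}(1-s)Z(X_t).$$

We use the following standard property of multiparameter time changes (Ethier and Kurtz, 1986, Chapter 6). Under $\mathbb P_0$ and between searches, $\varphi(X_t)-\int_0^t\sum_jw_{j,u}\mathcal L_j\varphi(X_u)\,du$ is a local martingale for smooth $\varphi$ bounded by a multiple of $Z$.

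By (A.9) and the first inequality in (A.8), the smoothed version of

$$e^{-rt}U(X_t)+\int_0^tre^{-ru}\xi^{\mathrm{loss}}_u\,du$$

is a local submartingale between searches. It is a true submartingale, because $U\le Z$ and, on bounded time intervals, $Z(X_t)$ is dominated by a $\mathbb P_0$-martingale. The same bound allows us to remove the smoothing.

The second inequality in (A.8) carries the submartingale property across each search. Finally, $\mathbb E_0[e^{-rt}U(X_t)]\le e^{-rt}Z(x)\to0$. Hence $Z(x)(1-V)\ge U(x)$. By (A.1), the optimal plan attains this bound.

*Step 6: General technologies.* Take finite sets of histories that increase to the whole tree, each containing the predecessors of its members. Define the $k$-th finite technology by replacing every outcome that leaves the $k$-th set with an empty terminal outcome.

Let $\varepsilon_k$ be the expectation of $\delta$ raised to the number of searches until the history leaves that set. Then $\varepsilon_k\to0$. The values of the original and truncated problems differ by at most $\varepsilon_k$. For plans that agree on the $k$-th set, the costs and their derivatives in $x_j$ differ by at most $\varepsilon_kZ$. The value formula in Part (3) follows, with an infimum over plans.

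The optimal truncated plans are bounded at each history, by the proof of Lemma 4(ii). Any limit point of them is therefore an optimal plan.

Let $t_k$ be the optimal depth of the first search under the $k$-th technology. Inequality (A.6) has constants that are continuous in the states and independent of $k$. Where $x_L\ge0$, we have $g=a\gamma Q$ with $a\in[1-\delta,1]$. Hence, on any bounded range of depths and for each $\varepsilon>0$, the function $g^k(F_tx)$ is bounded away from zero on $|t-t_k|\ge\varepsilon$, uniformly in $k$. It has the sign of $t-t_k$ there.

The limiting cost thus has a unique optimal depth for the first search. The same holds at every history, so the optimal plan is unique. It is the limit of the truncated plans and is continuous in $z$. By the envelope theorem, $C$ and $C^S$ are $C^1$ in $x$, and $g^k\to g$. All parts of Lemma 4 therefore hold for the original technology. So does the fact that $I_L=0$ when $g\le0$.

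*Step 7: The cutoffs.* Consider the state with one alternative, of score $v$, and with $m=\mu$. By Lemma 4(ii), $g$ has a unique zero in $v$. It is positive below that zero and negative above it. Call the zero $y(\omega,\mu)$. Since $g>0$ when $\pi(v)<\pi^*$, we have $\pi(y)\ge\pi^*$.

In a general state, $M$ is proportional to $(1+e^{\eta+x_L})\mu(d\eta)$. By Lemma 4(iv) and homogeneity in $M$, the sign of $g$ is that of $y(\omega,\mu)-x_L$. The optimal plan is therefore induced by the cutoff policy. In particular, no search occurs while the leader's score is above the level from which it rose, because $\mu$ does not change during that time.

If $y\le0$, the comparative statics in $\mu$ follow from Lemma 4(i). If $y>0$, the sign of $g$ near $y$ is that of $\pi^*-\mathbb E\,\pi(\eta+x_L)$, and they follow directly. This completes Parts (1) and (3).

For Part (2), let $W\equiv(\beta+1)(Z-C)$ and $W^S\equiv(\beta+1)(Z-C^S)$. These are $Z$ times the value and $Z$ times the value of searching now. By the definitions of $g$ and $I_L$,

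$$(\beta+1)g=(\beta+\partial_L)W^S-(\beta+1)Z_L,\qquad(\beta+1)I_L=(\beta+\partial_L)W-(\beta+1)Z_L.$$

At $x+he_L$, the DM can act until $\tau$ exactly as she would at $x$, and optimally thereafter. With expectations taken at $x$,

$$W^S(x+he_L)\ \ge\ Z(x)\,\mathbb E\Big[e^{h\theta_L}P+e^{-r\tau}\frac{W(X_\tau+he_L)}{Z(X_\tau)}\Big],$$

with equality at $h=0$. The two sides therefore have the same derivative at $h=0$. Differentiation under the expectation is valid because $|W(X_\tau+he_L)-W(X_\tau)|\le(e^{|h|}-1)Z(X_\tau)$.

At $\tau$, alternative $L$ leads and $I_L=0$. Hence $(\beta+\partial_L)W(X_\tau)=(\beta+1)Z_L(X_\tau)$. It follows that

$$(\beta+1)g=Z(x)\,\mathbb E\big[(\beta+\theta_L)P-(\beta+1)\theta_L(1-e^{-r\tau})\big],$$

which proves Part (2). ■

**Proof of Proposition 1.** Part (1) holds because scores depend on neither the technology nor $\nu$. Part (2) holds because the cutoff policy induces a plan, and (2) involves the signal process only through $\beta$. Part (3) is Lemma 4(iii), applied once the CS is nonempty.

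For Part (4), let $S\equiv(\beta+1)(1-e^{-r\tau})-P$. Equality in (3) can be written as

$$(\beta+p)\,\mathbb EP=(\beta+1)p\,\mathbb E(1-e^{-r\tau})+\mathrm{Cov}(\theta_L,S).$$

Given $\eta$, the variables $\theta_L$ and $S$ are independent. The calculation of Step 1, stopped at $\tau$, gives

$$\mathbb E[S\mid\eta]=(\beta+1)\,\mathbb E\int\zeta_\eta(t)\,\Gamma(dt),$$

where the integral covers the searches and the experimentation that precede $\tau$. This is strictly decreasing in $\eta$ if a new alternative is used with positive probability. Since $\mathbb E[\theta_L\mid\eta]$ is strictly increasing, the covariance is negative.

For Part (5), the cutoff depends on $\mu$ alone. Let $L$ lead when a search is launched, so that $x_L\le y(\mu)$. At every later depth before $L$ is used again, the belief conditional on $L$ being bad is proportional to $\zeta_\eta\,\mu(d\eta)$. This belief is more pessimistic than $\mu$. It is strictly so if $\nu$ is nondegenerate and some alternative has been used in the meantime.

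By Theorem 1(1), the DM searches whenever $L$ leads again. Thus neither $L$ nor any alternative with a weakly lower score is used again. In the strict case, $g>0$ whenever $L$ leads, whereas $g\le0$ throughout a spell, including its end. The next spell therefore ends at a score strictly above $x_L$. Applying this to the leader at the end of each spell completes the proof. ■

**Proof of Proposition 2.** Part (1) is Theorem 1(1). For Part (2), a longer unsuccessful trial of another firm multiplies $\mu$ by a function of $\eta$ that is decreasing and bounded away from zero and infinity. This weakly raises the cutoff. Part (3) is Proposition 1(5). ■
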